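# The Global Convergence Threshold of Overrelaxed Sinkhorn

Claude

*Autonomous unpublished manuscript*

## Abstract

Overrelaxation accelerates Sinkhorn's algorithm for entropic optimal transport by multiplying each logarithmic correction by a factor $\omega>1$. The method converges locally for every $\omega<2$. Global convergence, however, is known only with a safeguard, or on an interval of $\omega$ that collapses exponentially fast as the regularization decreases. We determine the order of the largest overrelaxation that is safe for all kernels. If all marginals are at least $\mu$, the unmodified method converges for every positive kernel and every initialization whenever $1<\omega\le 1+1/(5\sqrt{\log(1/\mu)})$. Conversely, for every $\omega\in(1,2)$ we construct a positive square matrix with uniform marginals on which the method cycles. Thus no constant $\omega>1$ is universally safe, and for matrices of order at most $n$ the threshold is $1+\Theta(1/\sqrt{\log n})$.

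## 1 Introduction

Sinkhorn's algorithm alternately rescales the rows and columns of a positive matrix to match prescribed sums (Sinkhorn 1967). It is the standard solver for entropic optimal transport in machine learning (Cuturi 2013). It always converges, but it is slow when the regularization is small.

A simple remedy is overrelaxation, which raises every correction factor to a power $\omega\in(1,2)$. This has almost no cost, and a suitable $\omega$ greatly improves the local rate (Thibault et al. 2021; Lehmann et al. 2022). However, an overrelaxed step can worsen the dual objective by an arbitrarily large amount, so the usual proof of global convergence fails.

Two responses have been studied. Thibault et al. (2021) reduce $\omega$ adaptively, so that every step improves the objective. Lehmann et al. (2022) keep $\omega$ fixed and prove global convergence for $\omega<1+e^{-\Delta/2}$, where $\Delta$ is the largest logarithmic cross-ratio of the kernel. With regularization $\varepsilon$, the quantity $\Delta$ is proportional to $1/\varepsilon$. This interval is therefore exponentially short in the regime where acceleration is needed.

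To our knowledge, it has remained open whether some fixed $\omega>1$ gives global convergence for all kernels, even among matrices of a given size. We answer this question. Specifically, we:

- prove global convergence on an interval of $\omega$ that does not depend on the cost, the regularization, or the initialization;
- construct, for every $\omega\in(1,2)$, a positive matrix on which the method fails from the standard initialization;
- show that the two results match, which gives the threshold $1+\Theta(1/\sqrt{\log n})$.

## 2 Preliminaries

### 2.1 Notation

Exponentials and logarithms of vectors are taken entrywise, and $t_+=\max(t,0)$. Throughout,
$$\alpha:=\omega-1,\qquad \varphi(t):=e^t-1-t .$$

### 2.2 Matrix Scaling

Let $K$ be a matrix with positive entries, and let $a,b$ be positive probability vectors. Exactly one matrix $P^*$ of the form $(K_{ij}e^{x_i+y_j})$ has row sums $a$ and column sums $b$ (Sinkhorn 1967). When $K_{ij}=e^{-\mathrm{cost}(i,j)/\varepsilon}$, it is the entropic optimal transport plan. Every positive $K$ arises from some cost in this way.

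### 2.3 The Overrelaxed Sinkhorn Update

Starting from $x(0),y(0)$, the method computes
$$
\begin{aligned}
x(k)+\alpha x(k-1)&=\omega\big(\log a-\log (Ke^{y(k-1)})\big),\\
y(k)+\alpha y(k-1)&=\omega\big(\log b-\log (K^\top e^{x(k)})\big).
\end{aligned}\tag{1}
$$
Its iterates are $P_{ij}(k):=K_{ij}e^{x_i(k)+y_j(k)}$. The standard initialization is $x(0)=0$, $y(0)=0$.

Each line of (1) is a *half-step*. The *residual* of a row or column is the logarithm of its sum divided by its target, measured just before its half-step. A row or column with residual $t$ is multiplied by $e^{-\omega t}$. Afterwards, its sum is $e^{-\alpha t}$ times its target.

## 3 The Threshold and Its Analysis

All proofs of the theorems are in the appendices.

### 3.1 Convergence for Every Kernel

**Theorem 1 (Kernel-Independent Global Convergence).** *Let $\mu\in(0,1/2]$ be a lower bound on the entries of $a$ and $b$, and put $\lambda=\log(1/\mu)$. Suppose that one of the following holds:*

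*(i) $0<\alpha\le 1/(5\sqrt\lambda)$;*

*(ii) $0<\alpha<1/2$ and $\varphi(\alpha M_\alpha)<\varphi(-M_\alpha)$, where*
$$M_\alpha:=\frac{(1+2\alpha)\lambda}{(1+\alpha)(1-2\alpha)} .$$

*Then $P(k)\to P^*$ for every positive $K$ and every initialization.*

**Remark 1.** Condition (i) has the optimal order as $\mu\to0$. Condition (ii) is more generous at moderate sizes. It certifies $\omega=1.2$ when $\mu=10^{-3}$, and $\omega=1.1$ when $\mu=10^{-11}$, at every level of regularization.

### 3.2 Cycles for Every $\omega>1$

The dependence on the marginals cannot be removed.

**Theorem 2 (Failure of Every Constant Overrelaxation).** *For every $\alpha\in(0,1)$ there are an integer*
$$n\le\exp\left(\frac{6\cdot10^4}{\alpha^2(1-\alpha)^3}\right)$$
*and a positive $n\times n$ matrix $K$ with the following property. With uniform marginals and the standard initialization, the iterates $P(k)$ are periodic up to scalar factors. At every iteration, at most $1\%$ of the rows carry more than $99\%$ of the total mass of $P(k)$.*

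**Remark 2.** The matrices are very large, and we have not optimized the constants. The orbit is exact, but we do not claim that it is attracting.

### 3.3 The Sharp Order

Let $\omega^*(n)$ be the supremum of the numbers $\bar\omega\ge1$ with the following property: for every $\omega\in[1,\bar\omega]$, the method converges to $P^*$ from every initialization, for every positive square matrix of order at most $n$ with uniform marginals.

**Corollary 3 (Global Convergence Threshold).** *For every $n\ge2$,*
$$\frac1{5\sqrt{\log n}}\le\omega^*(n)-1\le\frac{1400}{\sqrt{\log n}} .$$

*Proof.* The lower bound is Theorem 1(i), together with the classical case $\omega=1$. If $\log n\ge1400^2$, apply Theorem 2 with $\alpha=700/\sqrt{\log n}\le1/2$. Otherwise, use $\omega^*(n)\le2$, which holds because the iterates for $K=(2)$ oscillate when $\omega=2$. ∎

**Where the square root comes from.** The following explanation is informal. Residuals eventually have size at most $M\approx\log n$. A row with residual $-M$ overshoots its target by a factor $e^{\alpha M}$, and this is what can worsen the objective. Such a deficit typically takes $e^{\Theta(1/\alpha)}$ iterations to build up, and those iterations improve the objective. The two effects balance when $\alpha M\approx1/\alpha$.

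## 4 Related Work

The closest works are Thibault et al. (2021) and Lehmann et al. (2022). Both study the local rate through the theory of successive overrelaxation. The identity in our Lemma 5 is the basis of the safeguard of Thibault et al., and Theorem 1(ii) combines their descent criterion with an eventual bound on the residuals. Theorem 1(i) also covers a range in which that criterion can fail.

Lehmann et al. use contraction in Hilbert's projective metric, as Franklin and Lorenz (1989) did for $\omega=1$. Their interval is better than ours for kernels close to rank one, but it shrinks to a point as $\varepsilon\to0$. Soma and Uschmajew (2024) obtain an analogous interval for operator scaling.

Other accelerations raise similar questions. Chen and Xu (2026) prove global convergence of a safeguarded momentum method and local convergence of its unsafeguarded form. Periodic counterexamples have recently been given for Bregman Douglas–Rachford splitting, a different scaling iteration (arXiv:2612.15340).

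Our convergence proof uses the maximal inequalities of Hardy and Littlewood (1930) and the rising-sun argument of Riesz (1932). It deduces exponential integrability from a bound on the difference between a sequence and its maximal function. This idea comes from the theory of bounded mean and bounded lower oscillation (John and Nirenberg 1961; Coifman and Rochberg 1980).

## 5 Conclusion

We showed that fixed overrelaxation of Sinkhorn's algorithm is globally convergent for all kernels up to $\omega-1=\Theta(1/\sqrt{\log n})$, and that this order is sharp. In particular, a dimension-independent guarantee requires a safeguard or an assumption on the instance. The leading constant, and the existence of attracting cycles near the threshold, remain open.

## A Lemmas Related to Residuals

**Lemma 4.** *Let $0<\alpha<1/2$ and $M>M_\alpha$. After finitely many half-steps, all residuals lie in $[-M,M]$.*

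*Proof.* Let $R_k^+$ and $R_k^-$ be the largest positive and negative parts of a residual at half-step $k$. After this half-step, the total mass is at most $e^{\alpha R_k^-}$. All targets are at least $\mu$, so
$$R^+_{k+1}\le\lambda+\alpha R_k^- .$$
After half-step $k-1$, each updated sum is at least $e^{-\alpha R^+_{k-1}}$ times its target. Half-step $k$ multiplies every entry by at least $e^{-\omega R_k^+}$. Hence
$$R^-_{k+1}\le\alpha R^+_{k-1}+\omega R^+_k .$$
It follows that $R^+_{k+2}\le\lambda+\alpha(1+2\alpha)\max(R_k^+,R_{k-1}^+)$. Since $1-\alpha(1+2\alpha)=(1+\alpha)(1-2\alpha)>0$, we obtain $\limsup R_k^+\le M_\alpha/(1+2\alpha)$ and $\limsup R_k^-\le M_\alpha$. ∎

Write $-p_i(k)$ and $q_j(k)$ for the row and column residuals in iteration $k$. Thus
$$x(k)=x(k-1)+\omega p(k),\qquad y(k)=y(k-1)-\omega q(k).$$
For a horizon $T$, define
$$
\begin{aligned}
D^{\rm row}&=\sum_{k=1}^T\sum_i a_i\varphi(-p_i(k)),&
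D^{\rm col}&=\sum_{k=1}^T\sum_j b_j\varphi(q_j(k)),\\
E^{\rm row}&=\sum_{k=1}^T\sum_i a_i\varphi(\alpha p_i(k)),&
E^{\rm col}&=\sum_{k=1}^T\sum_j b_j\varphi(-\alpha q_j(k)).
\end{aligned}
$$
Put $D=D^{\rm row}+D^{\rm col}$ and $E=E^{\rm row}+E^{\rm col}$. The letter $C$ denotes finite constants that may depend on the instance, $\alpha$, and the initialization, but not on $T$.

**Lemma 5.** *If $E\le\rho D+C$ for all $T$ and some $\rho<1$, then $P(k)\to P^*$.*

*Proof.* The function
$$J(x,y)=\sum_{i,j}\big[K_{ij}e^{x_i+y_j}-a_ib_j(x_i+y_j)\big]$$
is bounded below term by term. Updating a row or column with target $w$ and residual $t$ decreases $J$ by
$$w(e^t-e^{-\alpha t}-\omega t)=w[\varphi(t)-\varphi(-\alpha t)].$$
Hence $D-E\le C$. The hypothesis now shows that $D$ is bounded in $T$, so all residuals tend to zero.

Consequently, $P(k)$ is bounded and every limit point $P$ has marginals $a,b$. It also satisfies
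$$P_{ij}P_{i'j'}K_{ij'}K_{i'j}=P_{ij'}P_{i'j}K_{ij}K_{i'j'} .$$
Choosing $j',i'$ with $P_{ij'},P_{i'j}>0$ shows that $P_{ij}>0$. A positive matrix with the cross-ratios of $K$ is a diagonal scaling of $K$. Therefore $P=P^*$. ∎

**Lemma 6.** *The ratio $\varphi(-\alpha t)/\varphi(t)$, extended continuously at zero, is decreasing in $t$. If $\alpha\le1/4$ and $t\ge-1/\alpha$, it is at most $\alpha$.*

*Proof.* The function $\varphi(t)/t^2=\int_0^1(1-s)e^{st}\,ds$ is positive and increasing, which proves the first claim. At $t=-1/\alpha$, the ratio is at most $(e-2)/(1/\alpha-1)\le\alpha$. ∎

We also use the discrete one-sided maximal inequalities (Hardy and Littlewood 1930; Riesz 1932). For a finitely supported $g:\mathbb Z\to[0,\infty)$, let $g^*(k)=\sup_{m\ge1}m^{-1}\sum_{l=k}^{k+m-1}g(l)$. Then, for $s>0$,
$$\#\{k:g^*(k)>s\}\le\frac1s\sum_k g(k),\qquad\sum_k g^*(k)^2\le4\sum_k g(k)^2.\tag{2}$$

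## B Proof of Theorem 1

### B.1 Proof Sketch

By Lemmas 5 and 6, only deficits larger than $1/\alpha$ need attention. Let $F$ be the largest average of a row's future deficits. A row cannot outrun the columns that currently supply it. Lemma 7 uses this fact to bound an exponential moment of $F-p$. Lemma 8 is a rising-sun inequality, and Lemma 9 uses it to obtain an exponential moment of $F$ itself. This bounds the total overshoot $E$ by a fraction of $D$.

### B.2 Proofs

In Lemmas 7–9, assume condition (i) and $\alpha<1/16$. Put $M=3\lambda/2>M_\alpha$ and
$$X:=\alpha M\le\frac{3}{50\alpha}\le\frac1{16\alpha}.$$
By Lemma 4, we may shift time so that $|p_i(k)|,|q_j(k)|\le M$ for all $k\ge0$. For $1\le k<T$, define
$$F_i(k)=\max_{1\le m\le T-k}\frac1m\sum_{l=k+1}^{k+m}p_i(l).$$
Note that $F\le M$. We write $\langle f\rangle=\sum_{k=1}^{T-1}\sum_i a_if_i(k)$.

**Lemma 7.** $\big\langle e^{F-p}\mathbf 1\{F>1/\alpha\}\big\rangle\le16e^{3X}D^{\rm col}$.

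*Proof.* Fix $i,k$. The numbers $\nu_j=P_{ij}(k-1)e^{p_i(k)}/a_i$ sum to one. Computing the $i$-th row sum of $P(k+m-1)$ gives
$$e^{p_i(k)-p_i(k+m)}=\sum_j\nu_j\exp\Big(\omega\sum_{l=k}^{k+m-1}[p_i(l)-q_j(l)]\Big).$$
By Jensen's inequality and rearrangement,
$$\sum_{l=k+1}^{k+m}p_i(l)\le\sum_j\nu_j\sum_{l=k}^{k+m-1}q_j(l)+\frac\alpha\omega\big[p_i(k+m)-p_i(k)\big].$$
The last term is at most $2X$.

Let $g_j(l)=|e^{q_j(l)/2}-1|$ for $1\le l\le T$, and $g_j(l)=0$ otherwise. Choose the $m$ that attains $F_i(k)$, divide by $2m$, and apply Jensen's inequality again:
$$e^{(F_i(k)-2X)/2}\le1+\sum_j\nu_jg_j^*(k).$$
If $F_i(k)>1/\alpha$, the left side is at least $2$, so it is at most $2\sum_j\nu_jg_j^*(k)$. Squaring gives
$$a_ie^{F_i(k)-p_i(k)}\le4e^{2X}\sum_jP_{ij}(k-1)\,g_j^*(k)^2 .$$
The $j$-th column sum of $P(k-1)$ is at most $b_je^X$. Sum over $i$ and $k$, and use (2) and $(e^{t/2}-1)^2\le\varphi(t)$. ∎

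**Lemma 8.** *For all $s\ge X$, with $C$ independent of $s$,*
$$\langle(F-s)_+\rangle\le\langle(F-p)\mathbf 1\{F>s\}\rangle+C .$$

*Proof.* It suffices to show, for each $i$, that $\sum_{k:F_i(k)>s}(p_i(k)-s)\le C$. Split the set of summation into maximal intervals $[k_1,k_2]$. If $k_1>1$, then $F_i(k_1-1)\le s$, so the interval contributes at most zero.

It remains to treat an interval with $k_1=1$. Computing the total mass after the row half-step in two ways gives
$$\sum_jb_jq_j(k)\le\log\sum_jb_je^{q_j(k)}=\log\sum_{i'}a_{i'}e^{\alpha p_{i'}(k)}\le X .$$
Hence $-\sum_jb_jy_j(k)\le\omega kX+C$. Moreover, $P_{ij}(k)\le e^X$, so $x_i(k)+y_j(k)\le C$ for every $j$. Averaging with weights $b_j$ gives $x_i(k)\le\omega kX+C$. Thus $\sum_{k=1}^{k_2}p_i(k)\le k_2X+C\le k_2s+C$. ∎

**Lemma 9.** $\big\langle e^{\alpha F}\mathbf 1\{F>1/\alpha\}\big\rangle\le0.73D^{\rm row}+0.08D^{\rm col}+C$.

*Proof.* We may assume $M>1/\alpha$, since otherwise the left side is zero. Put $I=\mathbf 1\{F>1/\alpha\}$ and $z=(\alpha F-1)_+$. Multiply the inequality of Lemma 8 by $\alpha^2e^{\alpha s-1}$ and integrate over $s\in[1/\alpha,M]$. This gives
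$$\langle\varphi(z)\rangle\le\alpha\langle(e^z-1)(F-p)\rangle+C .$$
Let $R=1/(2\alpha)$. We have $F-p\le R+e^{F-p-R-1}$ and $e^z\le e^X$. By Lemma 7,
$$\big\langle\varphi(z)-\tfrac12(e^z-1)\big\rangle\le16\alpha e^{4X-R-1}D^{\rm col}+C .$$
The integrand vanishes when $I=0$, and it is always at least $e^z/4-1$. Multiplying by $4e$, we obtain
$$\langle e^{\alpha F}I\rangle\le4e\langle I\rangle+64\alpha e^{4X-R}D^{\rm col}+C .$$
Apply the first inequality of (2) to $(p_i(k)-1)_+$, $1\le k\le T$. Since $(t-1)_+\le\varphi(-t)$,
$$\langle I\rangle\le\frac{D^{\rm row}}{1/\alpha-1}\le\frac{D^{\rm row}}{15}.$$
Finally, $R-4X\ge1/(4\alpha)\ge4$ and $64\alpha\le4$. The claim follows from $4e/15<0.73$ and $4e^{-4}<0.08$. ∎

*Proof of Theorem 1.* Assume (ii). Choose $M>M_\alpha$ such that $\rho:=\varphi(\alpha M)/\varphi(-M)<1$. After a shift of time, Lemmas 4 and 6 give $E\le\rho D$, and Lemma 5 applies.

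Assume (i). Since $\lambda\ge\log2$, we have $\alpha\le1/4$. The ratio $M_\alpha/\lambda$ is at most $3/2$ for $\alpha\le1/8$, and at most $3$ for $\alpha\le1/4$. Thus, if $\alpha\ge1/16$,
$$\alpha M_\alpha\le\frac{M_\alpha/\lambda}{25\alpha}\le1,$$
and (ii) holds by Lemma 6.

Now let $\alpha<1/16$. By Lemma 6, the terms of $E^{\rm row}$ with $p_i(k)\le1/\alpha$ sum to at most $\alpha D^{\rm row}$. For any other term with $k\ge2$, we have $F_i(k-1)\ge p_i(k)>1/\alpha$ and $\varphi(\alpha p_i(k))\le e^{\alpha F_i(k-1)}$. Lemma 9 therefore gives
$$E^{\rm row}\le0.8D^{\rm row}+0.08D^{\rm col}+C .$$
The same sequence of updates, started one half-step later, is iteration (1) for $(K^\top,b,a)$. This shift changes each sum by a bounded amount. Hence the last inequality also holds with rows and columns exchanged. Adding the two gives $E\le0.88D+C$, and Lemma 5 completes the proof. ∎

## C Proof of Theorem 2

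### C.1 Proof Sketch

We prescribe the orbit first and then build the matrix. There are $N$ classes of rows, which follow the same $N$-periodic trajectory in different phases. Once the kernel is chosen, the column equation is a stable linear recursion, which we solve exactly. This leaves the $N$ row equations, one for each phase.

Lemma 10 constructs $N$ types of columns such that type $c$ dominates row equation $c$. Each type except the last has a parameter that adjusts its contribution. We choose integer multiplicities that satisfy the equations approximately, and then use these parameters to satisfy them exactly.

The last step uses the Poincaré–Miranda theorem (Miranda 1940): a continuous map $f:[0,d]^m\to\mathbb R^m$ has a zero if, for every $r$, we have $f_r\ge0$ on the face $\theta_r=0$ and $f_r\le0$ on the face $\theta_r=d$.

### C.2 Proofs

Put
$$A=\frac1{\alpha(1-\alpha)},\quad N=\lceil e^{12A}\rceil,\quad\sigma=\frac3{1-\alpha},\quad h_r=\sum_{i=r}^N\frac1i,\quad h=h_1,$$
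with $h_{N+1}=0$. Then
$$48\le12A\le\log N\le h\le13A,\qquad\alpha h\ge4\sigma\ge12,\qquad(1-\alpha)h\ge12.\tag{3}$$

The *row profile* is $u_r=h_r$ for $1\le r<N$, and $u_N=h_N-2\sigma$. Its partial sums $U(r)=u_1+\dots+u_r$ are concave on $\{0,\dots,N\}$ and satisfy
$$U(r)=r(1+h_{r+1})\quad(0\le r<N),\qquad U(N)=N-2\sigma .$$

A *column profile* is a pair $(v,o)$ of $N$-periodic sequences with $o\ge0$ and $v_1+\dots+v_N=U(N)$. Define $V$ on $\mathbb Z$ by $V(0)=0$ and $V(m)-V(m-1)=v_m$. Put $\hat V(m)=V(m)+\alpha V(m+1)$, and
$$
\begin{aligned}
G(l,r)&=\omega U(r)-\hat V(l+r)+\hat V(l)+o_l&&(0\le r<N),\\
L(l,r)&=\omega V(l+r)-\hat V(l)-o_l-U(r-1)-\alpha U(r)&&(1\le r\le N).
\end{aligned}
$$
Both are $N$-periodic in $l$. They will be the exponents in the column and row equations, respectively. Since $\omega V(m)=\hat V(m-1)+v_m$,
$$L(l,r)=v_{l+r}-\alpha u_r-G(l,r-1).\tag{4}$$

**Lemma 10.** *For every $c\in\{1,\dots,N\}$ there is a column profile, depending continuously on $\theta\in[0,1/8]$, such that the following hold with $\Lambda_c(\theta):=\max_lL(l,c)$.*

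*(a) $\min_{0\le r<N}G(m-r,r)=0$ for every $m$.*

*(b) $L(l,r)\le\Lambda_c(\theta)-3/8$ for every $l$ and every $r\ne c$.*

*(c) $|\Lambda_c|\le h+2$. The function $\Lambda_N$ is constant. For $c<N$, the function $\Lambda_c$ is affine with slope in $[-2,-1]$.*

*Proof.* Let $\psi(r)=\max_l[V(l+r)-V(l)]$ be the largest sum of $r$ consecutive entries of $v$, and put $\gamma=U-\psi$. The definitions give $G(l,r)\ge\omega\gamma(r)$ and $L(l,r)\le B(r)$, where
$$
\begin{aligned}
B(r)&:=\psi(r)+\alpha\psi(r-1)-U(r-1)-\alpha U(r)\\
&\phantom{:}=(1-\alpha)u_r-\gamma(r)-\alpha\gamma(r-1).
\end{aligned}\tag{5}
$$
If $\psi$ is affine on $[r_1,r_2]$, then $B$ is convex on $[r_1+1,r_2]$. Also, $G(m,0)=o_m$, so (a) holds whenever $o=0$ and $\gamma\ge0$.

**Case 1: $c=N$.** Take $o=0$ and $v_l=w:=1-2\sigma/N\in[3/4,1]$ for all $l$. Concavity of $U$ gives $\gamma\ge0$. Here $L(l,r)=B(r)$, and $B$ is convex. We have $\Lambda_N=u_N-\alpha w\in[-2\sigma-1,0]$, and
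$$B(1)=w-\alpha h\le1-4\sigma\le\Lambda_N-4,$$
$$B(N)-B(N-1)=\omega w-h_{N-1}-\alpha u_N\ge\tfrac12 .$$
Convexity proves (b), and (c) follows from (3).

**Case 2: $c<N$ and $h_c\le h/2$.** Here $c\ge h-h_c\ge h/2\ge\max(24,2\sigma)$. Take $o=0$ and
$$
v_l=\begin{cases}w,&1\le l\le c,\\ z-\sigma\mathbf 1\{l=c+1\}-\sigma\mathbf 1\{l=N\},&c<l\le N,\end{cases}
$$
where
$$w=\frac{U(c)-\theta}{c}=1+h_{c+1}-\frac\theta c,\qquad z=\frac{N-U(c)+\theta}{N-c}\le h_{c+1}+\theta .$$
The entries sum to $U(N)$, and $w-z\ge3/4$. For $r\le c$ we have $\psi(r)=rw\le U(r)$.

Let $c<r<N$. A cyclic interval of length $r$ that meets $\{1,\dots,c\}$ contains $c+1$ or $N$. Its sum is therefore at most $cw+(r-c)z-\sigma$. Any other interval of length $r$ has sum at most $rz$, which obeys the same bound because $c(w-z)\ge\sigma$. The affine function $cw+(r-c)z$ is at most the concave function $r(1+h_{r+1})$ at $r=c$ and $r=N$, and hence between them. Thus $\gamma(r)\ge\sigma$ for $c<r<N$. Since $\gamma(N)=0$, we have $\gamma\ge0$, which proves (a).

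We have $L(0,c)=B(c)$, so $\Lambda_c=B(c)$. Its slope in $\theta$ is $-(\omega-\alpha/c)\in[-2,-1]$. Since $\gamma(c)=\theta$ and $\gamma(c-1)=\theta+w-h_c\le\theta+1$, equation (5) gives
$$(1-\alpha)h_c-\tfrac54\le\Lambda_c\le(1-\alpha)h_c .$$
This proves (c).

For $c<r<N$, equation (5) gives $B(r)\le(1-\alpha)h_c-3$. It also gives $B(N)\le(1-\alpha)u_N\le(1-\alpha)h_c-6$. Finally,
$$B(1)=w-\alpha h\le(1-\alpha)h_c+1-\alpha(h-h_c)\le(1-\alpha)h_c-5,$$
$$B(c)-B(c-1)=\omega w-h_{c-1}-\alpha h_c\ge w-h_{c-1}\ge\tfrac12 .$$
Convexity of $B$ on $[1,c]$ completes the proof of (b).

**Case 3: $h_c>h/2$.** Put $w=1+h_c$ and $\beta=1/2-\theta\in[3/8,1/2]$. Take
$$
v_l=\begin{cases}w+\beta\mathbf 1\{l=c\}-\alpha\beta\mathbf 1\{l=1,\ c\ge2\},&1\le l\le c,\\ z,&c<l\le N,\end{cases}
$$
where $z$ is chosen so that the entries sum to $U(N)$. If $c\ge2$, put $o_{c-1}=1$. All other entries of $o$ in a period are zero.

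Since $h_c\le1+\log(N/c)$, we have $c\le Ne^{1-h/2}$. Hence $c\le V(c)\le c(h+2)\le N/2$. It follows that $0\le z\le1$ and $c+1<N$. We will use $U(c-1)=(c-1)w$ and
$$U(r)-rw=r(h_{r+1}-h_c)\ge\frac{r(c-1-r)}{c-1}\ge\frac12\qquad(1\le r\le c-2).\tag{6}$$

To prove (a), consider the increments $\hat v_l=v_l+\alpha v_{l+1}$ of $\hat V$. They form three groups:

- For $1\le l\le c-1$, we have $\hat v_l=\omega w+\alpha\beta(\mathbf 1\{l=c-1\}-\mathbf 1\{l=1\})\ge\omega h_c$.
- By (3), $\hat v_c\le h_c+5/2\le\omega h_c$ and $\hat v_N\le1+\alpha(h_{c+1}+5/2)\le\omega h_{c+1}$. Both are at least $\omega z$.
- All remaining increments equal $\omega z$.

We claim that the $r$ largest increments sum to at most $\omega U(r)$. For $1\le r\le c-2$, this follows from (6) and $\alpha\beta\le\omega/2$. For $r=c-1$, there is equality. The bounds in the second group then give the claim for $r=c$ and $r=c+1$. On $[c+1,N]$, the sum is affine in $r$ and equals $\omega U(N)$ at $r=N$, so concavity gives the remaining cases.

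Consequently $G\ge0$. We have $G(m,0)=0$ unless $c\ge2$ and $m\equiv c-1$. In that case $G(0,c-1)=0$. This proves (a).

By (4),
$$L(0,c)=w+\beta-\alpha h_c=(1-\alpha)h_c+\tfrac32-\theta\ge7 .$$
Let $r\le c$, so that $u_r\ge h_c$. If $l+r\not\equiv c$, then $v_{l+r}\le w$, and (4) gives $L(l,r)\le L(0,c)-\beta$. Suppose instead that $l+r\equiv c$ and $r<c$. For $r=1$, we have $G(l,0)=1$. For $r\ge2$, inequality (6) gives
$$G(l,r-1)\ge\omega/2-\alpha\beta\ge\tfrac12 .$$
In both cases, (4) gives $L(l,r)\le L(0,c)-1/2$.

On $[c,N]$ we have $\psi=V$, which is affine there. So $B$ is convex on $[c+1,N]$. Since $V(c)\le cw+\beta\le U(c)+3/2$,
$$B(c+1)=\omega[V(c)-U(c)]+z-\alpha h_{c+1}\le4,\qquad B(N)=u_N-\alpha z\le0 .$$
Thus $L(l,r)\le4$ for $r>c$. We conclude that $\Lambda_c=L(0,c)$, and that (b) and (c) hold. ∎

*Proof of Theorem 2.* Subtract the common mean $U(N)/N\in[0,1]$ from every entry of $u$ and of each $v$. This leaves $G$ unchanged. By (4), it shifts every $L$ and every $\Lambda_c$ by the same constant, of absolute value at most $1$. Lemma 10 remains valid with the bound $|\Lambda_c|\le2h$, and $U,V,\hat V$ are now functions on $\mathbb Z_N$. A superscript $c$ refers to the profile of type $c$ with parameter $\theta_c$.

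**The matrix.** Put
$$\Gamma=N^{1/(1-\alpha)},\quad S=80\log\Gamma,\quad\bar\Lambda_c=\Lambda_c(1/16),\quad n_c=\big\lceil e^{S(2h-\bar\Lambda_c)}\big\rceil .$$
There are row classes $s\in\mathbb Z_N$, each with $\sum_cn_c$ identical rows. There are column classes $(c,t)$, with $1\le c\le N$ and $t\in\mathbb Z_N$, each with $n_c$ identical columns. Define
$$K_{s,(c,t)}=\exp\big(-S[\hat V^c(t-s)+o^c_{t-s}]\big).$$
This is a positive square matrix of order $n=N\sum_cn_c\le2N^2e^{4Sh}$. By (3),
$$\log n\le1+2h+\frac{320h^2}{1-\alpha}\le\frac{6\cdot10^4}{\alpha^2(1-\alpha)^3}.$$

**The column equation.** Prescribe $x_s(k)=-\omega SU(s-k)$. With $m=t-k$,
$$\sum_{s\in\mathbb Z_N}K_{s,(c,t)}e^{x_s(k)}=e^{-S\hat V^c(m)+\zeta^c(m)},\qquad\zeta^c(m):=\log\sum_{r=0}^{N-1}e^{-SG^c(m-r,r)} .$$
Lemma 10(a) gives $0\le\zeta^c\le\log N$. Define
$$\eta^c(m)=\omega\sum_{i\ge0}(-\alpha)^i\zeta^c(m+i),\qquad y_{c,t}(k)=\omega SV^c(t-k)-\eta^c(t-k).$$
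Separating even and odd $i$ shows that $|\eta^c|\le\omega\log N/(1-\alpha^2)=\log\Gamma$. Moreover,
$$y_{c,t}(k)+\alpha y_{c,t}(k-1)=\omega\big[S\hat V^c(m)-\zeta^c(m)\big].$$
All row classes have the same size. Hence the second line of (1) holds up to an additive constant common to all columns.

**The row equation.** Let $r\in\{1,\dots,N\}$ be congruent to $s-k$. Then
$$x_s(k+1)+\alpha x_s(k)=-\omega S[U(r-1)+\alpha U(r)].$$
Substituting $l=t-s$ gives
$$
\begin{aligned}
\Phi_r&:=e^{-2Sh}\,e^{-S[U(r-1)+\alpha U(r)]}\sum_{c,t}n_cK_{s,(c,t)}e^{y_{c,t}(k)}\\
&\phantom{:}=e^{-2Sh}\sum_{c=1}^N\sum_{l\in\mathbb Z_N}n_c\,e^{SL^c(l,r)-\eta^c(l+r)} .
\end{aligned}
$$
If $\Phi_1=\dots=\Phi_N$, then the first line of (1) holds up to an additive constant common to all rows.

Each $\Phi_r$ is continuous in $(\theta_1,\dots,\theta_{N-1})\in[0,1/8]^{N-1}$. Each of its $N^2$ terms equals $\exp(S[L^c(l,r)-\bar\Lambda_c])$ times a factor in $[1/\Gamma,2\Gamma]$. By Lemma 10, terms with $c\ne r$ satisfy
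$$L^c(l,r)-\bar\Lambda_c\le\tfrac18-\tfrac38=-\tfrac14 .$$
Among the terms with $c=r$, the largest value of this difference is $\Lambda_r(\theta_r)-\bar\Lambda_r$. Lemma 10(c) therefore gives $1/\Gamma\le\Phi_N\le2N^2\Gamma$ and, for $r<N$,
$$\Phi_r\ge e^{S/16}/\Gamma\ \text{ if }\theta_r=0,\qquad\Phi_r\le2N^2\Gamma e^{-S/16}\ \text{ if }\theta_r=\tfrac18 .$$
Since $e^{S/16}=\Gamma^5\ge2N^2\Gamma^2$, the Poincaré–Miranda theorem applies to $(\Phi_r-\Phi_N)_{r<N}$. Fix parameters at which all $\Phi_r$ are equal.

**The orbit.** Adding a constant to all coordinates of an input of (1) changes the output only by a constant. By induction, the true iterates started from $(x(0),y(0))$ differ from the prescribed ones only by multiples of the all-ones vector. Hence $P(k)$ is $N$-periodic up to scalar factors. Replacing $K_{ij}$ by $K_{ij}e^{x_i(0)+y_j(0)}$ produces the same matrices $P(k)$ from the standard initialization.

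Finally, the row sums of $P(k)$ are proportional to
$$e^{-[x_s(k+1)-x_s(k)]/\omega}=e^{-Su_r},\qquad r\equiv s-k .$$
Since $u_r-u_N\ge2\sigma\ge6$ for $r<N$, the class with $r=N$ carries at least a fraction $1-Ne^{-6S}>0.99$ of the mass. This class contains a fraction $1/N<0.01$ of the rows. ∎
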